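# Arbitrarily Varying Wiretap Channel with State Sequence Chosen Adaptively by the Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Luo gave single-letter lower bounds on the secrecy capacity of the finite arbitrarily varying wiretap channel. They also showed that stochastic and random codes have equal secrecy capacity when the receiver knows the states. Their state sequence is fixed in advance. Here the eavesdropper chooses each state, without constraints, from her own outputs delayed by $d\ge1$ symbols, and she learns the common randomness only after the transmission. The lower bounds are proved to remain valid under their original hypotheses. The equality of capacities fails, even for channels whose main channel does not depend on the state. Among such channels with $k$ states, the worst-case loss of stochastic-code secrecy capacity caused by adaptivity is exactly $(\log k)/d$, as a supremum. With enough states, adaptivity can reduce that capacity from nearly one bit to nearly zero. For a family of two-state channels and $d=1$, the secrecy capacity is determined at every rate of common randomness. The adaptive capacity of a general channel is not determined.

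## I. Introduction

A basic tool for the arbitrarily varying channel (AVC) is Ahlswede's elimination technique [2]. It reduces the common randomness (CR) of a random code to $O(\log N)$ bits, which the transmitter can then send in a short prefix.

The arbitrarily varying wiretap channel (AVWC) adds an eavesdropper [3]. Bjelaković et al. [4] carried the elimination technique over to it. Wiese et al. [5] found a multi-letter capacity formula, and Goldfeld et al. [6] proved single-letter bounds under semantic security. He and Luo [1] treated both the AVWC and the AVWC with channel states known at the receiver (AVWC-CSR). For the latter they concluded that CR never increases the secrecy capacity.

The model of [1] is motivated by an eavesdropper who controls the states. Its definitions, like those of [4]–[6], do not let her use what she has heard when she chooses them. Tahmasbi et al. exclude this dependence explicitly [7, Remark 6]. Boche et al. [8, Section I-B] list the case in which the jammer and the eavesdropper are one player as open. Adaptive adversaries who read and alter fixed fractions of a codeword were studied in [9], and explicit schemes for adversarially selected, strongly symmetric channels in [10]. We know of no earlier finite AVWC for which adaptive eavesdropping was shown to lower the secrecy capacity.

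This paper lets the state at time $i$ depend on the eavesdropper's outputs up to time $i-d$. The results are as follows.

- *The lower bounds survive.* The bounds of [1] for unconstrained states hold for every $d\ge1$, with semantic security.
- *The price of adaptivity.* Over an AVWC-CSR with $k$ states, stochastic codes lose at most $(\log 2k)/d$ bits. If the main channel does not depend on the state, they lose at most $(\log k)/d$. For each $\epsilon>0$, one such channel loses at least $(1-\epsilon)(\log k)/d$ for all $d$ at once, while its random codes lose nothing.
- *Almost total loss.* For every finite $d$ and $\epsilon>0$, there is a channel with main-channel capacity one bit on which the stochastic-code secrecy capacity falls from above $1-\epsilon$ to below $\epsilon$.
- *An exact capacity.* On a channel with eight inputs and two states, the secrecy capacity for $d=1$ and CR rate $R_0\le1$ is $(2+R_0)/3$. Reaching the random-code capacity thus takes a full bit of CR per symbol.

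The main contribution is the set of converses behind the last three items. They also show that, for state-independent main channels, the bound of [1] can be improved by up to $\log k$ bits and no more.

Section II collects known facts, and Section III states the model and the theorems. Section IV gives three basic lemmas, which Section V uses to prove the theorems. Section VI draws consequences, and Section VII concludes.

## II. Preliminaries

All alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. We write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$, which is empty for $j\le0$.

A channel is a family $P_s(y,z|x)$, $s\in\mathcal S$, with marginals $W_s(y|x)$ and $V_s(z|x)$. Its outputs under state $s$ are $Y_s$ and $Z_s$. For a distribution $q$ on $\mathcal S$, $Y_q$ is the output of $W_q=\sum_sq(s)W_s$. Auxiliary variables $Q,U$ are finite, and the outputs depend on them only through $X$.

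### A. Some known results of AVWC

The lower bounds of [1] are
$$
L=\sup_{U,X}\Big[\min_qI(U;Y_q)-\max_sI(U;Z_s)\Big],\qquad
L^{CSR}=\sup_{U,X}\Big[\min_sI(U;Y_s)-\max_{s}I(U;Z_{s})\Big].
$$
We place no limit on $|\mathcal U|$. For states fixed in advance, random codes achieve $L$ and stochastic codes achieve $L^{CSR}$ over the AVWC-CSR. Stochastic codes also achieve $L$ if the main AVC has positive stochastic-code capacity.

By [2], [12], the last condition holds exactly when the main AVC is not *symmetrizable*. Here symmetrizable means that, for some transition matrix $\pi(s|x)$, the sum $\sum_s\pi(s|x')W_s(y|x)$ is symmetric in $x,x'$ for every $y$.

We use the converse of Csiszár and Körner [11], in the form of [18, Theorem 22.1]. Over a discrete memoryless wiretap channel, rates achievable with vanishing average error and leakage are at most $\max[I(U;Y)-I(U;Z)]$, where $|\mathcal U|\le|\mathcal X|$.

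### B. Information identities

For any $G,Y^N,Z^N$, put $G_i=(G,Z^{i-1},Y_{i+1}^N)$. Telescoping gives two forms of the identity of [11]:
$$
H(Y^N|G)-H(Z^N|G)=\sum_i\big[H(Y_i|G_i)-H(Z_i|G_i)\big],\tag{1}
$$
$$
\sum_iI(Y_{i+1}^N;Z_i|G,Z^{i-1})=\sum_iI(Z^{i-1};Y_i|G,Y_{i+1}^N).\tag{2}
$$
For any $A^N$ and $O$,
$$
\sum_iI(A_i;O|A^{i-d})\le\sum_i\ \sum_{\max(0,i-d)<j\le i}I(A_j;O|A^{j-1})\le d\,I(A^N;O).\tag{3}
$$

### C. Standard estimates

The first estimate is a case of Bernstein's inequality. The other two are in [13, Chapter 2].

- **(E1)** Take $J$ i.i.d. variables in $[0,D]$ with mean at most 1. Their average deviates from its mean by more than $t\le1$ with probability at most $2\exp(-Jt^2/(3D))$.
- **(E2)** If $U^n$ is i.i.d. and $y^n$ is fixed, their empirical mutual information is at least $t$ with probability at most $(n+1)^{|\mathcal U||\mathcal Y|}2^{-nt}$.
- **(E3)** Two distributions on $D$ points within $\ell_1$-distance $t\le1/2$ have entropies within $t\log(D/t)$.

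## III. Communication Models and Main Results

### A. AVWC and AVWC-CSR with adaptive states

**The definitions**

**Definition 1** *(Strategy).* Let $d\in\{1,2,\dots,\infty\}$. A strategy $\sigma$ of delay $d$ sets the $i$-th state to $S_i=\sigma_i(Z^{i-d})$. Given all the transmitter's variables and all earlier outputs, $(Y_i,Z_i)$ has law $P_{S_i}(\cdot,\cdot|X_i)$. The set of such strategies of length $N$ is $\Sigma_d^N$.

**Definition 2** *(Codes and achievability).* A random code consists of a CR variable $\Gamma$, an encoder $P(x^N|m,\gamma)$ and a decoder. The message $M$ is uniform on $\mathcal M$ and independent of $\Gamma$. The decoder computes $\hat M$ from $(Y^N,\Gamma)$ in the AVWC, and from $(Y^N,S^N,\Gamma)$ in the AVWC-CSR. The code is stochastic if $\Gamma$ is constant.

A rate $R$ is achievable at delay $d$ if, for every $\epsilon>0$ and all large $N$, some code with $\log|\mathcal M|>N(R-\epsilon)$ satisfies
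$$
\max_m\Pr\{\hat M\ne m|M=m\}<\epsilon,\qquad I(M;Z^N|\Gamma)<\epsilon\qquad\text{for all }\sigma\in\Sigma_d^N .
$$

The secrecy capacities of stochastic and random codes are written $C_d^{SC},C_d^{RC}$ for the AVWC and $C_d^{CSR\text-SC},C_d^{CSR\text-RC}$ for the AVWC-CSR. We write $C_d(R_0)$ for the AVWC capacity under the extra condition $H(\Gamma)\le N(R_0+\epsilon)$.

**Remark 1.** The case $d=\infty$ is the model of [1], with the random decoder playing the role of $\Gamma$. A strategy may depend on the code, but it sees $\Gamma$ only through past outputs. Private coins do not help the eavesdropper, since one can condition on them. Both $C_d^{RC}$ and $C_\infty^{SC}$ lie between $C_d^{SC}$ and $C_\infty^{RC}$.

**Definition 3** *(Fixed main channel).* The main channel is *fixed* if $W_s=W$ for all $s$.

For a fixed main channel, the law of $(M,\Gamma,X^N,Y^N)$ does not depend on $\sigma$. The receiver may then decode as if the state were constant, so the AVWC and AVWC-CSR have the same capacities. Only the marginals $W$ and $V_s$ matter, and we take $Y^N$ and $Z^N$ to be independent given $X^N$.

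**Bounds on the secrecy capacities**

**Theorem 1** *(Lower bounds).* For every channel and every $d\ge1$:

1. $C_d^{SC}\ge L$ if the main AVC is not symmetrizable;
2. $C_d^{RC}\ge L$;
3. $C_d^{CSR\text-SC}\ge L^{CSR}$.

In each case the leakage can be made to vanish uniformly over all distributions of $M$.

**Theorem 2** *(The price of adaptivity).* Let $k=|\mathcal S|\ge2$.

1. Every channel satisfies $C_\infty^{CSR\text-RC}-C_d^{CSR\text-SC}\le(\log2k)/d$ for all finite $d$.
2. If the main channel is fixed, then $C_\infty^{RC}-C_d^{SC}\le(\log k)/d$ for all finite $d$.
3. For every $\epsilon>0$ there is a channel with $k$ states and a fixed main channel such that, for all finite $d$,
$$
C_d^{RC}=C_\infty^{SC}\ \ge\ C_d^{SC}+(1-\epsilon)\frac{\log k}{d}.
$$

### B. Hopping channels

All the examples belong to one family with fixed main channels.

**Definition 4** *(Hopping channel).* Let $k>r\ge1$ and $\ell\ge1$ be integers, and let $0<\beta\le1$. The channel $\mathsf H(k,r,\ell,\beta)$ is as follows.

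- The input $X=(A,B)$ consists of a band $A\in\{1,\dots,k\}$ and a data symbol $B\in\{0,1\}^\ell$.
- The receiver gets $Y=(Y(1),\dots,Y(k))$. Here $Y(A)=B$, and the other components are independent and uniform on $\{0,1\}^\ell$.
- A state $s$ is a set of $r$ bands. If $A\in s$, the eavesdropper gets $Z=(A,B)$ with probability $\beta$. In all other cases she gets $Z=(A,?)$.

Put $\rho=\beta r/k$. Since $H(Y|X)=(k-1)\ell$, the main channel has capacity $\ell$. The transmitter must hop unpredictably to escape the eavesdropper, yet the receiver needs the hops in order to find the data.

**Theorem 3** *(Almost total loss).* The channel $\mathsf H(r^2,r,1,1)$ has $C_d^{RC}=C_\infty^{SC}=1-1/r$. If $\delta=r^{-1/4}+(6d+2)/\log r\le1$, then
$$
\Big(1-\frac1r\Big)\frac{d}{d+2\log r}\ \le\ C_d^{SC}\ \le\ 2\delta\log\frac{30}{\delta}.
$$
In particular, for each finite $d$, $C_d^{SC}\to0$ as $r\to\infty$.

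**Theorem 4** *(An exact capacity).* For $\mathsf H(2,1,\ell,1)$ with $\ell\ge2$,
$$
C_1(R_0)=\frac{\ell\,(\ell+\min\{R_0,1\})}{2(\ell+1)}\qquad(R_0\ge0),
$$
and
$$
L\ <\ C_1^{SC}=\frac{\ell^2}{2(\ell+1)}\ <\ C_1^{RC}=C_\infty^{SC}=\frac\ell2 .
$$

The eight-input example of Section I is the case $\ell=2$.

## IV. Basic Results for Adaptive States

Lemma 5 is the tool for achievability. Lemmas 6 and 7 are used in the converses.

**A lemma on secure bins**

Fix $(U,X)$ with $P_U$ of full support, and absorb $P_{X|U}$ into the channel. Put $I_E=\max_sI(U;Z_s)$, fix $\delta>0$, and let $J=\lceil2^{n(I_E+4\delta)}\rceil$. A *bin* $\mathcal C$ is a list of $J$ words in $\mathcal U^n$.

Under a given strategy, the superscript $\mathcal C$ refers to an input $U^n$ uniform on $\mathcal C$. The superscript $\circ$ refers to an i.i.d. input.

**Lemma 5.** There is an exponentially decaying sequence $\zeta_n$ with the following property. Let $\Psi$ be a finite family of functions $\mathcal U^n\times\mathcal Y^n\to[0,1]$, and draw the words of $\mathcal C$ independently from $P_U^n$. Except with probability $2(|\Psi|+1)(|\mathcal S||\mathcal Z|)^n\exp(-2^{n\delta}/3)$, we have
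$$
\|P^{\mathcal C}_{Z^n}-P^\circ_{Z^n}\|_1\le2\zeta_n,\tag{4}
$$
$$
E^{\mathcal C}\psi_{Z^n}(U^n,Y^n)\le E^\circ\psi_{Z^n}(U^n,Y^n)+2\zeta_n\tag{5}
$$
for all $\sigma\in\Sigma_1^n$ and all maps $z^n\mapsto\psi_{z^n}\in\Psi$.

There are too many strategies for a union bound. We therefore treat each pair $(s^n,z^n)$ separately, as the partition argument of [1] does, using a concentration argument of the kind in [5], [6].

*Proof.* Put $p(z^n|s^n)=\prod_iP_{Z_{s_i}}(z_i)$. Only pairs with $p>0$ can occur. For these, define functions of $(u^n,s^n,z^n)$ by
$$
\Lambda=\prod_i\frac{V_{s_i}(z_i|u_i)}{P_{Z_{s_i}}(z_i)},\qquad
\bar\psi=\sum_{y^n}\psi(u^n,y^n)\prod_iP_{s_i}(y_i|u_i,z_i).
$$
Let $\mathcal T=\{\Lambda\le2^{n(I_E+\delta)}\}$.

For fixed $(s^n,z^n)$ and $U^n\sim P_U^n$, the variable $\Lambda1_{\mathcal T}\bar\psi$ has mean at most 1. Apply (E1) and a union bound. Outside the stated exceptional event, the average of this variable over $\mathcal C$ is within $2^{-n\delta}$ of its mean, for all $(s^n,z^n)$ and all $\psi\in\Psi\cup\{1\}$.

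Now fix $\sigma$ and write $s^n=\sigma(z^n)$. The probability of $z^n$ given $u^n$ is $p(z^n|\sigma(z^n))\Lambda$. The weights $p(z^n|\sigma(z^n))$ form the distribution $P^\circ_{Z^n}$, so they sum to 1. Summing the estimates with these weights gives
$$
\big|E^{\mathcal C}[\psi_{Z^n}1_{\mathcal T}]-E^\circ[\psi_{Z^n}1_{\mathcal T}]\big|\le2^{-n\delta},\qquad
\sum_{z^n}\big|P^{\mathcal C}(z^n,\mathcal T)-P^\circ(z^n,\mathcal T)\big|\le2^{-n\delta}.
$$

Under $P^\circ$, $\log\Lambda$ is a sum of bounded terms whose conditional means, given the past, are at most $I_E$. Azuma's inequality gives $P^\circ(\mathcal T^c)\le2^{-n\nu}$, with $\nu>0$ independent of $\sigma$. Hence $P^{\mathcal C}(\mathcal T^c)\le\zeta_n:=2^{-n\delta}+2^{-n\nu}$. Adding the contributions of $\mathcal T^c$ proves (4) and (5). ∎

**Two lemmas for the converses**

**Lemma 6.** For a fixed main channel and any $\mu\ge0$,
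$$
C_1(R_0)\le\mu R_0+\sup_{Q,U,X}\min_sF_s,
$$
where
$$
F_s=I(U;Y|Q)-I(U;Z_s|Q)+\mu\big[\log|\mathcal Y|-H(Y|Q)-I(Q;Z_s)\big].
$$

*Proof.* Given a code, put $Q_i=(\Gamma,Y_{i+1}^N)$ and build a strategy recursively. Once $\sigma_1,\dots,\sigma_{i-1}$ are chosen, the law of $(Q_i,M,X_i)$ given $Z^{i-1}=z^{i-1}$ is determined, because $Y^N$ does not depend on the states. Regard it as a law of $(Q,U,X)$, and let $\sigma_i(z^{i-1})$ minimize $F_s$. Under this conditioning, $Y_i$ and $Z_i$ are obtained from $X_i$ through $W$ and $V_{\sigma_i(z^{i-1})}$.

Fano's inequality, secrecy and (1) give
$$
\log|\mathcal M|\le\sum_i\big[I(M;Y_i|Z^{i-1},Q_i)-I(M;Z_i|Z^{i-1},Q_i)\big]+o(N).
$$
By (2),
$$
\begin{aligned}
\sum_iI(Q_i;Z_i|Z^{i-1})&=I(\Gamma;Z^N)+\sum_iI(Z^{i-1};Y_i|Q_i)\\
&\le H(\Gamma)+\sum_i\big[\log|\mathcal Y|-H(Y_i|Z^{i-1},Q_i)\big].
\end{aligned}
$$
Add $\mu$ times the slack of this inequality to the preceding bound. The result is
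$$
\log|\mathcal M|\le\mu H(\Gamma)+\sum_iE\big[\min_sF_s\big]+o(N),
$$
where the $i$-th expectation is over $Z^{i-1}$. ∎

**Lemma 7.** In a hopping channel with $\ell\ge4\log(2k)$, every input law satisfies
$$
H(A|Y)\le\theta H(A)+\tfrac12H(B|A),\qquad\theta=2k\,2^{-\ell/2}.
$$

Lemma 7 is proved in Appendix A.

## V. Proofs of the Main Theorems

### A. Proof of Theorem 1

It suffices to treat $d=1$. We begin with part 1.

The transmitter selects a codebook by a private tag and sends the tag last. Bins too large for the jammer to resolve are used in [14], and list decoding followed by a short key in [15]. The pairwise test below is a form of the decoding rule of [12]. The proof has three steps: the code, its reliability and its secrecy.

**Step 1: the code.** Let $I_B=\min_qI(U;Y_q)$ and $0<7\delta<I_B-I_E$. Put $|\mathcal M|=\lfloor2^{n(I_B-I_E-7\delta)}\rfloor$. Fix an integer $b$, and draw independent bins $\mathcal C_{t,m}$ for $t\in\mathcal X^b$ and $m\in\mathcal M$.

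To send $m$, choose a uniform tag $T\in\mathcal X^b$ and transmit a uniform word of $\mathcal C_{T,m}$. Then transmit $T$ uncoded. The length is $N=n+b$.

Call $u^n$ *plausible* for $y^n$ if their empirical mutual information is at least $I_B-\delta$. Let $\mathcal L(y^n)$ be the set of pairs $(t,m)$ whose bin contains a plausible word, and put $K=\lceil\delta^{-1}\log|\mathcal Y|\rceil$.

For large $n$ there are at most $2^{n(I_B-2\delta)}$ words in all. By (E2), the probability that some $y^n$ has more than $K$ plausible words is at most
$$
|\mathcal Y|^n\big[(n+1)^{|\mathcal U||\mathcal Y|}2^{-n\delta}\big]^{K+1}\to0 .
$$
So with probability tending to 1, every list has size at most $K$. This bound does not depend on $b$.

Let $\mathcal K$ be the compact set of distributions of $(x,x',y)$ of the form
$$
|\mathcal X|^{-1}\sum_s\pi(x',s)W_s(y|x),
$$
where $\pi$ is a distribution on $\mathcal X\times\mathcal S$. Let $\mathcal K^*$ be its image under the exchange of $x$ and $x'$.

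These two sets are disjoint. Indeed, a common point would give
$$
\sum_s\pi(x',s)W_s(y|x)=\sum_s\pi'(x,s)W_s(y|x')\quad\text{for all }x,x',y.
$$
Summing over $y$ shows that $\pi$ and $\pi'$ have uniform first marginals. Then $|\mathcal X|(\pi+\pi')/2$ symmetrizes the main AVC, a contradiction.

Let $3\eta>0$ be the distance between the two sets in the maximum norm. Say that $t$ *beats* $t'$ if the joint type of $(t,t',Y_{n+1}^{N})$ is within $\eta$ of $\mathcal K$. Two tags, equal or not, cannot beat each other.

The decoder outputs $m$ if some $(t,m)\in\mathcal L(Y^n)$ has a tag that beats the tags of all other pairs in the list. At most one pair qualifies.

**Step 2: reliability.** For a pair $(t,m)$ and $\sigma'\in\Sigma_1^b$, define $\psi_{t,m,\sigma'}(u^n,y^n)$ as follows. It equals 1 if $u^n$ is not plausible for $y^n$. Otherwise it is the probability, when $t$ is sent under $\sigma'$, that $t$ fails to beat the tag of some pair in $\mathcal L(y^n)\setminus\{(t,m)\}$.

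These functions do not depend on $\mathcal C_{t,m}$, and for each pair their number does not depend on $n$. Apply Lemma 5 to each bin, conditionally on all the others. A union bound yields a code with lists of size at most $K$ for which (4) and (5) hold for every bin.

Fix a strategy of length $N$. After $n$ symbols it continues as an element of $\Sigma_1^b$ determined by $Z^n$. By (5), the error probability of any message is at most $2\zeta_n$ plus the probabilities of two events. Both are computed with $U^n$ i.i.d. and $T$ independent of the first $n$ channel uses.

The first event is that $U^n$ is not plausible. Let $q$ be the type of $S^n$. Each entry of the joint type of $(U^n,Y^n)$ differs from the corresponding entry of $P_{UY_q}$ by an average of $n$ bounded martingale differences. By Chebyshev's inequality and uniform continuity of mutual information, this event has probability $o(1)$, uniformly in the strategy.

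The second event is that $T$ fails to beat some tag $t'$ in $\mathcal L(Y^n)$. Condition on $(Y^n,Z^n)$, which fixes these at most $K$ tags. Each $T_i$ is uniform and independent of the past, which determines $S_{n+i}$. So the joint type of $(T,t',Y_{n+1}^N)$ differs by an average of $b$ martingale differences from the point of $\mathcal K$ whose $\pi$ is the type of $(t',S_{n+1}^N)$. By Chebyshev's inequality, the event has probability at most $K|\mathcal X|^2|\mathcal Y|/(b\eta^2)$.

Taking first $b$ and then $n$ large makes the maximal error as small as desired.

**Step 3: secrecy.** The eavesdropper's last $b$ outputs are generated from $(T,Z^n)$. Hence $I(M;Z^N)\le I(M;Z^n|T)$. By (4), the laws of $Z^n$ for any two bins are within distance $4\zeta_n$. By (E3), for every distribution of $M$,
$$
I(M;Z^n|T)\le4\zeta_n\log\frac{|\mathcal Z|^n}{4\zeta_n}\to0 .
$$
This proves part 1.

**Parts 2 and 3.** For part 2, take $\Gamma=T$ and omit the last $b$ symbols. Decode to the unique listed pair with tag $T$. Let $\psi_{t,m}$ indicate that the word is not plausible or that another listed pair has tag $t$. The same argument applies, and the second event now has probability at most $K|\mathcal X|^{-b}$.

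For part 3, apply part 1 to the channel with main output $(Y,S)$, whose bound $L$ equals $L^{CSR}$. If that channel is symmetrizable, then $\pi(s|x')W_s(y|x)=\pi(s|x)W_s(y|x')$ for all arguments. Summing over $y$ shows that $\pi(s|x)$ does not depend on $x$. Hence some $W_s$ has identical rows, so $L^{CSR}=0$ and there is nothing to prove. ∎

### B. Proof of Theorem 2

**The preliminary lemmas**

We first record a standard converse. Draw the states i.i.d. from $q$ for the receiver and from $q'$ for the eavesdropper, and append them to the respective outputs. A random code for $d=\infty$ has a value of $\Gamma$ for which average error plus leakage over this memoryless channel is below $2\epsilon$. Hence, for all $q,q'$,
$$
C_\infty^{CSR\text-RC}\le\max_{U,X:\,|\mathcal U|\le|\mathcal X|}\sum_s\big[q(s)I(U;Y_s)-q'(s)I(U;Z_s)\big].\tag{6}
$$

**Lemma 8.** Suppose that $b\le d$ or that the main channel is fixed. Then, for every $(U,X^b)$,
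$$
C_d^{CSR\text-SC}\ge\frac1b\Big[\min_{\sigma\in\Sigma_d^b}I(U;Y^b)-\max_{\sigma\in\Sigma_d^b}I(U;Z^b)\Big].
$$

*Proof.* View $b$ channel uses as one use of a channel with state set $\Sigma_d^b$. Given the outputs of earlier blocks, a strategy of delay $d$ acts on the next block as one such state. If $b\le d$, that state is a sequence $s^b$, which the receiver knows. If the main channel is fixed, the receiver does not need it. Apply Theorem 1, part 3. ∎

**Lemma 9.** Every hopping channel has $C_d^{RC}=C_\infty^{SC}=(1-\rho)\ell$ for all $d$, and CR of rate $\log k$ suffices to achieve $C_d^{RC}$. For finite $d$,
$$
C_d^{SC}\ge(1-\rho)\ell\cdot\frac{d\ell}{d\ell+\log k}.\tag{7}
$$

*Proof.* The uniform average of $I(U;Z_s)$ over $s$ is $I(U;A)+\rho I(U;B|A)$, while $I(U;Y)\le I(U;A)+I(U;B|A)$. So (6) gives $C_\infty^{RC}\le(1-\rho)\ell$.

For (7), announce the bands after using them, as is done with the bases in [17]. Let $U$ consist of $gd$ independent uniform data symbols. Send them in $g$ runs of length $d$, each in a fresh uniform band. Then describe the $g$ bands by $\lceil g(\log k)/\ell\rceil$ symbols in band 1. The receiver recovers $U$ exactly.

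Each state in a run depends only on outputs preceding that run. It is therefore independent of the run's band, and each data symbol is revealed with probability $\rho$. Given $Z^{i-1}$, the band $A_i$ and the event that $B_i$ is revealed are jointly independent of $U$. Thus $I(U;Z_i|Z^{i-1})\le\rho\ell$ for $i\le gd$. The final symbols describe bands that the eavesdropper has already seen, so they add no information.

Lemma 8 with $g\to\infty$ now gives (7). Letting $d\to\infty$ gives $C_\infty^{SC}\ge(1-\rho)\ell$.

For random codes, let $\Gamma=A^N$ be i.i.d. uniform, so that the receiver obtains $B^N$. Let $E_i$ be the second component of $Z_i$. Given $(M,B^N,Z^{i-1})$, the symbol $B_i$ is revealed with probability $\rho$. Given also whether it is revealed, the law of $A_i$ depends only on $S_i$.

Hence $E^N$ is the output of a memoryless erasure channel, and $M\to E^N\to Z^N$ is a Markov chain. Since $Z^N$ contains $\Gamma$, we get $I(M;Z^N|\Gamma)\le I(M;E^N)$. A wiretap code for this erasure channel, supplied by Theorem 1 with one state, achieves $(1-\rho)\ell$. ∎

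**Proof of parts 1 and 2**

Let $\mathcal A\subset\mathbb R^{2k}$ be the compact set of vectors
$$
\big((I(U;Y_s))_s,\ (-I(U;Z_s))_s\big),\qquad|\mathcal U|\le|\mathcal X|.
$$
By (6) and the minimax theorem,
$$
C_\infty^{CSR\text-RC}\le\max_{a\in\operatorname{conv}\mathcal A}\ \min_{q,q'}\ \langle(q,q'),a\rangle .
$$
Raising all coordinates of $a$ raises the objective, so a maximizer lies on the boundary of $\operatorname{conv}\mathcal A$. By Carathéodory's theorem in a supporting hyperplane, it is a mixture of at most $2k$ points of $\mathcal A$. This gives $(Q,U,X)$ with $|\mathcal Q|\le2k$ and
$$
\min_sI(U;Y_s|Q)-\max_sI(U;Z_s|Q)\ge C_\infty^{CSR\text-RC}.\tag{8}
$$

Draw $Q$ once, and draw $d$ conditionally independent copies of $(U,X)$. For $\tilde U=(Q,U^d)$ and any $s^d$,
$$
I(\tilde U;Y^d)\ge\sum_iI(U;Y_{s_i}|Q),\qquad I(\tilde U;Z^d)\le H(Q)+\sum_iI(U;Z_{s_i}|Q).
$$
Lemma 8 with $b=d$ proves part 1.

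For a fixed main channel, use the vectors $(I(U;Y)-I(U;Z_s))_s\in\mathbb R^k$ instead. Then $|\mathcal Q|\le k$, which proves part 2.

**Proof of part 3**

Take $\mathsf H(k,1,\ell,\beta)$ with $\ell\ge4\log(2k)$, so that $\rho=\beta/k\le1/2$. Consider stochastic codes of rate $R$ whose error and leakage vanish at delay $d$. By Fano's inequality, $H(M|X^N)\le H(M|Y^N)=o(N)$. So under every strategy,
$$
NR\le I(M;Y^N)-I(M;Z^N)+o(N),\qquad NR\le H(X^N|Z^N)+o(N).\tag{9}
$$
The hopping entropy $H_A=H(A^N)/N$ does not depend on the strategy. Step 1 shows that a large $H_A$ costs rate. Step 2 shows that a small $H_A$ exposes the data.

**Step 1.** Let the states be i.i.d. uniform, and put $\bar Z_i=(S_i,Z_i)$. By averaging, (9) holds for $\bar Z^N$.

For a single use, $I(X;\bar Z)=H(A)+\rho H(B|A)$ and $I(X;Y)=H(X)-H(A|Y)$. Lemma 7 therefore gives, for every input law,
$$
I(X;\bar Z)-I(X;Y)\le\theta H(A).
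$$
Put $G_i=(M,\bar Z^{i-1},Y_{i+1}^N)$, which determines $A^{i-1}$. Applying (1) with $G=M$ and with $G=(M,X^N)$,
$$
\begin{aligned}
I(X^N;\bar Z^N|M)-I(X^N;Y^N|M)&=\sum_i\big[I(X_i;\bar Z_i|G_i)-I(X_i;Y_i|G_i)\big]\\
&\le\theta\sum_iH(A_i|G_i)\le\theta NH_A .
\end{aligned}
$$
Write $D=H(X^N|\bar Z^N)$. Since $I(X^N;Y^N)\le N\ell$, the first bound in (9) yields
$$
NR\le N\ell-H(X^N)+D+\theta NH_A+o(N).
$$
Each data symbol is revealed with probability $\rho$, independently of $X^N$. Thus
$$
D\le\sum_iH(B_i|B^{i-1},A^N,Z_i)=(1-\rho)H(B^N|A^N),
$$
and so $H(X^N)\ge NH_A+D/(1-\rho)$. Substitute this, and then use $D\ge NR-o(N)$ from (9). We obtain
$$
R\le(1-\rho)\big[\ell-(1-\theta)H_A\big]+o(1).\tag{10}
$$

**Step 2.** Now let $S_i$ be the most probable value of $A_i$ given $A^{i-d}$. This is a strategy of delay $d$. Its guess is correct with probability at least $2^{-H(A_i|A^{i-d})}$. By (3) with $O=A^N$ and convexity, the average of these probabilities is at least $2^{-dH_A}$. The second bound in (9) gives
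$$
R\le\ell\big(1-\beta2^{-dH_A}\big)+o(1).\tag{11}
$$

**Step 3.** Fix $0<\xi<1$. Use (10) if $dH_A\ge(1-\xi)\log k$, and (11) otherwise. Then
$$
(1-\rho)\ell-C_d^{SC}\ge\min\Big\{(1-\rho)(1-\theta)(1-\xi)\frac{\log k}d,\ \ \rho\ell(k^\xi-1)\Big\}.
$$
Choose $\beta,\xi\le\epsilon/3$. Then choose $\ell$ so large that $\theta\le\epsilon/3$ and $\rho\ell(k^\xi-1)\ge\log k$. These choices do not depend on $d$, and Lemma 9 completes the proof. ∎

**Remark 2.** The balance between entropy and predictability in Step 2 has a counterpart in repeated games with limited randomness [16]. Here the transmitter has unlimited randomness. The limit arises in Step 1, because the receiver has to resolve it.

### C. Proof of Theorem 3

By Lemma 9, only the upper bound remains. Write bits as signs, so that $W(y|a,b)=2^{-k}(1+b\,y(a))$ with $k=r^2$.

Given a stochastic code with small error and leakage, let $S_i$ consist of the $r$ most probable values of $A_i$ given $A^{i-d}$. The eavesdropper imitates the receiver. If $A_i\in S_i$, she passes $X_i$ through her own copy of $W$ to get $\tilde Y_i$. Otherwise she draws $\tilde Y_i$ uniformly. Then $I(M;\tilde Y^N)\le I(M;Z^N)$.

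Put $\omega(t)=t\log(30/t)$. We show that, both for constant $G$ and for $G=M$,
$$
|H(Y^N|G)-H(\tilde Y^N|G)|\le N\omega(\delta).\tag{12}
$$
This gives $I(M;Y^N)\le I(M;Z^N)+2N\omega(\delta)$, and Fano's inequality finishes the proof. Let $G_i=(G,\tilde Y^{i-1},Y_{i+1}^N)$.

**Step 1: missed bands are hard to locate from $G_i$.** Call a band *likely* if its conditional probability of being $A_i$, given $G_i$, exceeds $r^{-1/2}$. Let $\mathcal E_i$ be the event that $A_i$ is likely and lies outside $S_i$.

There are at most $r^{1/2}$ likely bands. Given $A^{i-d}$, each band outside $S_i$ has probability at most $1/r$. So $\mathcal E_i$ would have probability at most $r^{-1/2}$ if $A_i$ and $G_i$ were drawn independently given $A^{i-d}$. Data processing for divergence gives
$$
\tfrac12\Pr(\mathcal E_i)\log r\le I(A_i;G_i|A^{i-d})+1 .
$$

Every $G_i$ is a function of $O=(M,Y^N,\tilde Y^N)$. Secrecy gives $I(A^N;M)\le1$. Given $X^N$, the $2N$ outputs $Y_i,\tilde Y_i$ are independent, and each has entropy at least $k-1$. Hence $I(A^N;O)\le1+2N\le3N$. By (3),
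$$
\frac1N\sum_i\Pr(\mathcal E_i)\le\frac{6d+2}{\log r}.\tag{13}
$$

**Step 2: such bands look like noise.** Fix a value of $G_i$. Let $f$ and $\tilde f$ be the conditional densities of $Y_i$ and $\tilde Y_i$ relative to the uniform law. Both take values in $[0,2]$, and
$$
f(y)-\tilde f(y)=\sum_ac_a\,y(a),\qquad c_a=E\big[B_i1\{A_i=a\notin S_i\}\,\big|\,G_i\big].
$$
Over the likely bands, $\sum|c_a|\le\Pr(\mathcal E_i|G_i)$. Over the other bands, $\sum c_a^2\le r^{-1/2}$. The functions $y(a)$ are orthonormal under the uniform law, so
$$
E_{\rm unif}|f-\tilde f|\le r^{-1/4}+\Pr(\mathcal E_i|G_i).
$$

On $(0,2]$, the derivative of $u\log u$ has absolute value at most $\log(4e/u)$. Integrating, and using $4e^2<30$, gives $|u\log u-v\log v|\le\omega(|u-v|)$ on $[0,2]$. The function $\omega$ is concave and increasing there.

The entropy of a law with density $f$ is $k-E_{\rm unif}[f\log f]$. Jensen's inequality therefore gives
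$$
|H(Y_i|G_i)-H(\tilde Y_i|G_i)|\le\omega\big(r^{-1/4}+\Pr(\mathcal E_i)\big).
$$
Sum over $i$, and use (1), (13) and concavity to obtain (12). ∎

### D. Proof of Theorem 4

Put $\mu=\ell/(2\ell+2)$. By Lemma 9, stochastic codes achieve $\mu\ell$. Random codes of CR rate 1 achieve $\ell/2=\mu(\ell+1)$, and no code does better.

For $R_0\le1$, use a random code on a fraction $R_0$ of the block and a stochastic code on the rest, with independent messages. Given the eavesdropper's outputs in the first part, her continuation is a strategy for the second part. So the error and leakage bounds add, and the rate $\mu(\ell+R_0)$ is achievable.

Appendix B shows that $\min_sF_s\le\mu\ell$ for all $(Q,U,X)$. Lemma 6 then gives $C_1(R_0)\le\mu(\ell+R_0)$, and in particular $C_1^{SC}=\mu\ell$. Appendix B also shows that $L<\mu\ell$. ∎

## VI. Discussions and Implications

### A. How far the lower bound can be improved

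Let $L_d$ be $1/d$ times the bound $L$ of the $d$-fold product channel, whose state set is $\mathcal S^d$. For a fixed main channel, the multi-letter formula of [5] is the limit of $L_d$.

**Corollary 10.** Consider channels with a fixed main channel and $k\ge2$ states.

1. Every such channel satisfies $0\le C_\infty^{SC}-L_d\le(\log k)/d$. For each $\epsilon>0$, one channel has $C_\infty^{SC}-L_d\ge(1-\epsilon)(\log k)/d$ for all finite $d$.
2. Every such channel satisfies $L\le C_1^{SC}\le C_\infty^{SC}\le L+\log k$. Each of the gaps $C_1^{SC}-L$ and $C_\infty^{SC}-C_1^{SC}$ has supremum $\log k$.

*Proof.* Lemma 8 gives $L_d\le C_d^{SC}$, and the proof of Theorem 2, part 2, gives $L_d\ge C_\infty^{RC}-(\log k)/d$. Together with Theorem 2, part 3, this proves everything except that $C_1^{SC}-L$ can approach $\log k$.

For that claim, take the channel of Theorem 2, part 3. It has $L\le(1-\rho)\ell-(1-\epsilon)\log k$. Add $k^g$ new input letters that reach both parties unchanged, as new output letters. If $\mathcal E$ is the event that an old letter is sent, then
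$$
I(U;Y)-I(U;Z_s)=\Pr(\mathcal E)\big[I(U;Y|\mathcal E)-I(U;Z_s|\mathcal E)\big].
$$
So $L$ does not increase. In the scheme of Lemma 9, one new letter now describes $g$ bands. Hence $C_1^{SC}\ge\frac g{g+1}(1-\rho)\ell$. Let $g\to\infty$. ∎

Part 1 concerns the original model of [1]. It gives the worst-case rate at which the multi-letter bounds converge, including the constant.

### B. What adaptivity does not change

In [1], the stochastic-code capacity for $d=\infty$ is shown to equal the lower bound in two cases. These are the strongly less noisy AVWC-CSR, and the severely less noisy AVWC with a nonsymmetrizable main AVC. By Theorem 1, both formulas hold at every delay.

Also, the loss in Theorem 3 cannot be made total.

**Proposition 11.** If the main channel is fixed and $C_\infty^{RC}>0$, then $C_1^{SC}>0$.

*Proof.* Take $g$ i.i.d. copies of the triple $(Q,U,X)$ in (8). Send $X^g$, and then describe $Q^g$ with a channel code for $W$, which has positive capacity. Put $\tilde U=(Q^g,U^g)$.

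By Fano's inequality, the receiver's information about $\tilde U$ is at least $gH(Q)+gI(U;Y|Q)-o(g)$. Each $S_i$ with $i\le g$ is independent of $(Q_i,U_i,X_i)$. So the eavesdropper's information is at most
$$
H(Q^g)+I(U^g;Z^g|Q^g)\le gH(Q)+g\max_sI(U;Z_s|Q).
$$
By (8), the difference is positive for large $g$, and Lemma 8 applies. ∎

## VII. Conclusion

For unconstrained states, the lower bounds of He and Luo hold against an eavesdropper who adapts the states to what she hears. The equality of stochastic-code and random-code secrecy capacities does not, even when the receiver knows the states. For a fixed main channel with $k$ states, the worst-case loss at delay $d$ is $(\log k)/d$.

A single-letter formula for $C_d^{SC}$ in general remains open. Theorem 4 shows that neither $L$ nor the random-code capacity can serve as one. For an AVWC-CSR whose main channel depends on the state, the worst-case loss is located only between $(\log k)/d$ and $(\log2k)/d$.

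## Appendix A. Proof of Lemma 7

Put $\kappa=k2^{-\ell/2}<1$. Say that a band $a$ with $P_A(a)>0$ *matches* if $P_{B|A}(Y(a)|a)\ge2^{-\ell/2}$.

Let $\mathcal E_1$ be the event that a band other than $A$ matches. Each band has at most $2^{\ell/2}$ matching symbols, so $\Pr(\mathcal E_1|X)\le\kappa$. Let $\mathcal E_2$ be the event that $A$ does not match. It is determined by $X$, and Markov's inequality gives $\Pr(\mathcal E_2)\le2H(B|A)/\ell$.

Define a conditional distribution $\pi(\cdot|Y)$ on the bands as follows.

- If no band matches, it is uniform.
- If exactly one band $a$ matches, it is $(1-\kappa)1_{\{a\}}+\kappa P_A$.
- If several bands match, it is $P_A$.

Write $\imath=-\log P_A(A)$. Then $-\log\pi(A|Y)$ obeys the following bounds, the first by concavity of the logarithm.

| Events that occur | Upper bound |
|---|---|
| neither | $\kappa\imath$ |
| $\mathcal E_1$ only | $\imath$ |
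| $\mathcal E_2$ only | $\log k$ |
| both | $\imath+\log(1/\kappa)$ |

Since $\kappa\log(1/\kappa)\le1$,
$$
H(A|Y)\le E[-\log\pi(A|Y)]\le2\kappa H(A)+\Pr(\mathcal E_2)\log(2k).
$$
The last term is at most $H(B|A)/2$, because $\ell\ge4\log(2k)$. ∎

## Appendix B. Inequalities for Theorem 4

Consider $\mathsf H(2,1,\ell,1)$ with $\ell\ge2$, and put $c=1-2^{-\ell}$.

We first show that every input law satisfies $I(X;Y)\ge cH(A)$. Write $B=B_A$, where $A,B_1,B_2$ are independent and $B_a\sim P_{B|A=a}$. Given $(B_1,B_2)$, the output equals $(B_1,B_2)$ with probability $2^{-\ell}$ for either band. Otherwise it determines $A$. So $I(X;Y)\ge I(A;Y|B_1,B_2)=cH(A)$.

Given $(Q,U,X)$, put
$$
\alpha=I(U;A|Q),\qquad\gamma=H(A|Q,U),\qquad e_s=P_A(s)\,I(U;B|Q,A=s),
$$
$$
p=\min_aP_A(a),\qquad D=I(U;Y|Q)-\alpha .
$$
Let $e^+$ and $e^-$ be the larger and the smaller of $e_1,e_2$. Then
$$
I(U;Z_s|Q)=\alpha+e_s,\qquad I(Q;Z_s)\ge I(Q;A)=h(p)-\alpha-\gamma,
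$$
$$
\log|\mathcal Y|-H(Y|Q)=\ell-I(X;Y|Q)\le\ell-D-\alpha-c\gamma .
$$
Data processing and the nonnegativity of the last left side give
$$
D\le e^++e^-,\qquad e^-\le p\ell,\qquad D\le\ell-\alpha-c\gamma.\tag{14}
$$

**The bound on $F_s$.** Choose $s$ with $e_s=e^+$. With $\mu=\ell/(2\ell+2)$,
$$
F_s\le\mu\ell+\mu\big[\Xi-h(p)+2^{-\ell}\gamma\big],\qquad\Xi=\frac{(\ell+2)D-2(\ell+1)e^+}{\ell}.
$$
It remains to show that $\Xi\le h(p)-2^{-\ell}\gamma$. From (14),
$$
\Xi\le\frac{2e^-}\ell\le2p,\qquad\Xi\le\frac D\ell\le1-\frac{c\gamma}\ell .
$$
Put $y=1-2p$ and $w=1/(2^\ell-1)$, so that $c(1+w)=1$. Recall that $h(p)\ge4p(1-p)=1-y^2$, with strict inequality for $0<p<1/2$.

If $y\ge w$, then $\gamma\le h(p)$ gives
$$
h(p)-2^{-\ell}\gamma\ge c\,h(p)\ge c(1+y)(1-y)\ge2p\ge\Xi .
$$

If $y<w$, average the two bounds on $\Xi$ with weights $w$ and $1-w$. Since $2^\ell-2\ge\ell$,
$$
1-\Xi\ge wy+\frac{(1-w)c\gamma}\ell\ge y^2+\frac{2^\ell-2}{\ell}\,2^{-\ell}\gamma\ge1-h(p)+2^{-\ell}\gamma .
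$$
In both cases $\min_sF_s\le\mu\ell$.

**The bound on $L$.** Let $Q$ be constant, so that $\alpha+\gamma=h(p)$. By (14),
$$
I(U;Y)-\max_sI(U;Z_s)=D-e^+\le\min\Big\{e^-,\frac D2\Big\}\le\min\Big\{p\ell,\ \frac{\ell-c\,h(p)}2\Big\}.
$$
At $p=\mu$ we have $y=1/(\ell+1)\ge w$, and hence $c\,h(\mu)>2\mu$. By continuity, there is $p_0<\mu$ with $c\,h(p_0)>2\mu$. Using the first term of the minimum for $p\le p_0$ and the second for $p\ge p_0$,
$$
L\le\max\Big\{p_0\ell,\ \frac{\ell-c\,h(p_0)}2\Big\}<\mu\ell .\qquad∎
$$
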